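# How Far Higher Order Products Can Convexify a Bilinear Term over a Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Alameddine showed that the Reformulation-Linearization Technique (RLT) with pairwise products yields the convex envelope of $xy$ over triangles and quadrilaterals having no edge of finite positive slope. They also gave a pentagon for which triple products are needed and suffice. We determine, up to absolute constants, the worst error left by products of order $k$ over such polygons, for every number of sides. Errors are measured relative to the area of the bounding rectangle. With five or more sides the worst error is $\Theta(1/k)$. Thus no fixed order suffices for all pentagons, and pentagons are as hard as arbitrary convex polygons. If semidefinite constraints of degree $k$ are added, the worst error is $\Theta(1/k^4)$ with five sides and $\Theta(1/k^2)$ with six or more. The upper bounds hold without the slope restriction. The lower bounds come from a square cut by three or four lines that depend on $k$.

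**Key words.** Bilinear programming, convex envelope, reformulation-linearization technique, sums of squares, degree lower bounds.

## 1. Introduction

We study relaxations of the jointly constrained bilinear programs

$$\text{Minimize } xy+c_1x+c_2y \quad\text{subject to } (x,y)\in Z\equiv\{\ell_1\ge0,\dots,\ell_m\ge0\}, \tag{1.1}$$

where $Z$ is a bounded convex polygon with nonempty interior, and the affine *constraint factors* $\ell_i$ define its sides. A convex relaxation solves (1.1) for all $c_1,c_2$ exactly when it reproduces the convex envelope $f_Z$ of $xy$ over $Z$.

The scheme RLT($k$) linearizes all products of at most $k$ constraint factors. Call $Z$ a *D-polygon* if none of its edges has a finite positive slope. Sherali and Alameddine [13, Section 5] showed that RLT(2) produces $f_Z$ for D-polygons with three or four sides. They reported a D-pentagon on which RLT(2) fails and RLT(3) succeeds, and suggested higher order products on this basis. One might therefore expect the required order to be bounded in terms of the number of sides.

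Later work obtained the envelope by other means. Anstreicher and Burer [1] gave exact semidefinite descriptions over triangles and rectangles, and treated other polygons by triangulation. Locatelli [11] computed the envelope over convex polygons from optimality conditions, and Göß et al. [8] extended this to nonconvex polygons. Qiu and Yıldırım [12] characterized the quadratic programs whose RLT(2) bound is exact. These results do not bound the order of the products needed for (1.1).

We also consider the stronger scheme SDP($k$), in which products may be multiplied by squares, up to total degree $k$. This is the Schmüdgen-type hierarchy. For a fixed objective over a box, the two schemes have errors $O(1/k)$ and $O(1/k^2)$, by de Klerk and Laurent [5] and Laurent and Slot [10]. Lower bounds for sums of squares are scarce: the survey [16] lists essentially two constructions, due to Stengle [14] and to Baldi and Slot [2]. All of these concern a fixed instance. An extension of the theorems of [13] would have to be uniform in the shape of $Z$ and in the linear terms, and this is the question we settle.

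A feasible solution of either scheme is a linear functional $\Lambda$ on polynomials of degree at most $k$. It satisfies $\Lambda(1)=1$ and is nonnegative on the generated constraints. Define the *relative gap*

$$\sup_\Lambda\ \frac{f_Z(\Lambda x,\Lambda y)-\Lambda(xy)}{\text{area of the smallest axis-parallel rectangle containing } Z}. \tag{1.2}$$

Denote it by $\rho_k(Z)$ for RLT($k$) and by $\sigma_k(Z)$ for SDP($k$). Let $\rho_k(m)$ and $\sigma_k(m)$ be the suprema over D-polygons with at most $m$ sides. Both vanish for $m\le4$ and $k\ge2$, by [13].

**THEOREM 1.** *There is an absolute constant $K$ such that, for every $k\ge2$,*

$$\frac1{48k}\le\rho_k(m)\le\frac4k\qquad(m\ge5), \tag{1.3a}$$

$$\frac1{256k^4}\le\sigma_k(5)\le\frac K{k^4}, \tag{1.3b}$$

$$\frac1{128k^2}\le\sigma_k(m)\le\frac{\pi^2}{k^2}\qquad(m\ge6). \tag{1.3c}$$

*The upper bounds in (1.3a) and (1.3c) hold for every convex polygon. The upper bound in (1.3b) holds for every convex polygon with at most five sides.*

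Section 2 proves the upper bounds for arbitrary polygons. Section 3 constructs the examples that give all three lower bounds. Section 4 proves the upper bound for pentagons, and Section 5 concludes.

Throughout, $c$ and $K$ denote positive absolute constants whose values may change between occurrences.

## 2. Certificates and Bounds for Arbitrary Polygons

Let $R_k(Z)$ be the convex cone generated by products of at most $k$ constraint factors. Let $S_k(Z)$ be generated by such products times squares, of total degree at most $k$.

By Farkas' lemma, every affine function that is nonnegative on $Z$ may be used as a factor. In particular, $S_k(P)\subseteq S_k(Z)$ whenever $Z\subseteq P$. The gap (1.2) is unchanged by translating or positively scaling either variable.

The constant $1$ is a strictly positive combination of the $\ell_i$. Taking $k$th powers shows that it is interior to both cones. Call $q$ a *valid quadratic* if $q-xy$ is affine and $q\ge0$ on $Z$. Since $f_Z$ is the supremum of the affine minorants of $xy$, separation gives

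$$\sup_\Lambda\,[f_Z(\Lambda x,\Lambda y)-\Lambda(xy)]=\inf\{\gamma: q+\gamma\text{ lies in the cone for every valid }q\}. \tag{2.1}$$

We use three classical facts.

**(F1)** (Markov–Lukács; see [15].) A polynomial of degree at most $d$ that is nonnegative on a compact interval belongs to the cone $S_d$ of that interval.

**(F2)** (Bernstein–Szegő; see [3].) If $\deg p\le k$ and $0\le p\le1$ on $[-1,1]$, then $(1-t^2)p'^2\le k^2p(1-p)$ there. Consequently, $\sqrt p$ has Lipschitz constant at most $k/\sqrt3$ on $[-\frac12,\frac12]$.

**(F3)** (Fejér–Korovkin; see [9].) For each $r\ge0$ there is an even trigonometric polynomial $J\ge0$ of degree $r$ with mean $1$, such that $J(\theta)\cos\theta$ has mean $\cos(\pi/(r+2))$.

The next proof adapts two standard devices, finite exchangeability [6] and polynomial kernels [10].

**THEOREM 2.** *For every convex polygon $Z$ and $k\ge2$, we have $\rho_k(Z)\le4/k$ and $\sigma_k(Z)\le\pi^2/k^2$.*

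*Proof.* Take the bounding rectangle to be $[-1,1]^2$, of area $4$.

*RLT($k$).* Pairwise products of the bound factors give $\rho_k(Z)\le1/4$, so assume $k>16$. Put $r=\lfloor k/4\rfloor$. Given a feasible $\Lambda$, define random signs $X_1,\dots,X_{2r},Y_1,\dots,Y_{2r}$ by giving each outcome the probability

$$\Lambda\Big(\prod_i\frac{1+X_ix}2\cdot\frac{1+Y_iy}2\Big).$$

Let $X'',Y''$ be the averages of the first $r$ signs of each sequence, and let $X',Y'$ be the averages of the last $r$. Let $(\bar x,\bar y)$ be the conditional mean of $(X',Y')$ given the first $r$ signs of both sequences.

This point lies in $Z$, because $\Lambda$ is nonnegative on any $\ell_i$ times $2r$ bound factors. Also $\Lambda(xy)=EX'Y'$. By convexity of $f_Z$, the numerator of (1.2) is at most

$$E\bar x\bar y-EX'Y'\le\tfrac12E[(X'-\bar x)^2+(Y'-\bar y)^2]\le\tfrac12E[(X'-X'')^2+(Y'-Y'')^2].$$

Now $E(X'-X'')^2=2(1-\Lambda(x^2))/r$. Moreover $\Lambda(x^2)\ge-1/(2r-1)$, since $E(\sum X_i)^2\ge0$. The same holds for $y$. Hence $\rho_k(Z)\le1/(2r-1)\le4/k$.

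*SDP($k$).* Put $r=\lfloor k/2\rfloor-1$ and take $J$ from (F3). For $i=1,\dots,r+2$, let $\theta_i=2\pi i/(r+2)$, $\xi_i=\cos\theta_i$, and

$$w_i(\cos\theta)=\frac{J(\theta-\theta_i)+J(\theta+\theta_i)}{2(r+2)}.$$

These polynomials have degree at most $r$ and are nonnegative on $[-1,1]$. Averaging over the $\theta_i$ is exact up to trigonometric degree $r+1$, and $(\cos\theta-\xi_i)^2\le2-2\cos(\theta\pm\theta_i)$. Therefore

$$\sum_iw_i=1,\qquad\sum_iw_i(x)(x-\xi_i)^2\le\frac{\pi^2}{(r+2)^2}\quad\text{on }[-1,1]. \tag{2.2}$$

On quadratics, $\Lambda$ is the sum of the functionals $p\mapsto\Lambda(w_i(x)w_j(y)p)$. By (F1), each is zero or a positive multiple of a feasible solution $\Lambda'$ of SDP(2). Such a solution has its mean in $Z$ and a positive semidefinite covariance matrix. Thus

$$\Lambda'(x)\Lambda'(y)-\Lambda'(xy)\le\tfrac12\Lambda'\big((x-\xi_i)^2+(y-\xi_j)^2\big).$$

Sum these inequalities with their weights, and use the convexity of $f_Z$, (2.2) and (F1). The numerator of (1.2) is at most $\pi^2/(r+2)^2\le4\pi^2/k^2$. □

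## 3. Lower Bounds over a Square with Three or Four Cuts

Write $x=s+t$ and $y=s-t$. Given nodes $-1=t_0<\dots<t_r=1$, define

$$e_j(t)=(t-t_{j-1})(t-t_j),\qquad\chi_j(t)=t^2-e_j(t).$$

Thus $\chi_j$ is the $j$th chord of the parabola $t^2$. For $0<\eta<1/2$, put $u=1+s/\eta$ and

$$Z_\eta=\{(x,y): x\le1,\ y\le1,\ u\ge\chi_j(t)\text{ for }j=1,\dots,r\}. \tag{3.1}$$

The lower edges join $(-1,1)$ to $(1,-1)$ and satisfy $|ds/dt|\le2\eta<1$. Hence $Z_\eta$ is a D-polygon with $r+2$ sides and bounding rectangle $[-1,1]^2$. The quadratic

$$q_\eta=xy+u=u-t^2+\eta^2(u-1)^2$$

is valid, because $u\ge\max_j\chi_j(t)\ge t^2$ on $Z_\eta$.

**LEMMA 1.** *Suppose that $q_\eta+\gamma\in S_k(Z_\eta)$ along a sequence $\eta\to0$. Then there are polynomials $p_0,\dots,p_r$ of degree at most $k$, nonnegative on $[-1,1]$, such that*

$$\sum_{j=1}^rp_j=1,\qquad\gamma-\sum_{j=1}^rp_je_j=p_0. \tag{3.2}$$

*If the hypothesis holds with $R_k$ in place of $S_k$, we may take $p_0\in R_k([-1,1])$ and $p_1,\dots,p_r\in R_{k-1}([-1,1])$.*

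*Proof.* In the coordinates $(t,u)$, the factors are $u-\chi_j(t)$ and $g_\pm=1\pm t-\eta(u-1)$. Absorb even powers into squares and write

$$q_\eta+\gamma=\sum_{I\subseteq\{1,\dots,r\}}p_I(t,u)\prod_{j\in I}(u-\chi_j(t)),$$

where $p_I\ge0$ wherever $g_+,g_-\ge0$.

On the square $|t|\le1/2$, $2\le u\le3$, all factors are at least $1/4$ for small $\eta$, and the left side is bounded. The coefficients of the $p_I$ are therefore bounded. Passing to a subsequence gives a representation of $u-t^2+\gamma$ of the same form, with $p_I\ge0$ on the whole strip $|t|\le1$.

Fix $t\in(-1,1)$. All terms are nonnegative for large $u$, so none has degree above one in $u$. Hence $p_I=0$ when $|I|\ge2$, and $p_{\{j\}}$ does not depend on $u$. The polynomial $p_\emptyset$ is affine in $u$ and nonnegative for all real $u$, so it does not depend on $u$ either. Comparing coefficients gives (3.2).

For $R_k$, evaluation at $(t,u)=(0,2)$ bounds the coefficient of each individual product, so we can take limits of these coefficients. The same growth argument eliminates every product with two or more factors $u-\chi_j$. Since $g_\pm\to1\pm t$, the last assertion follows. □

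If (3.2) is impossible for some nodes and some $\gamma$, then by (2.1) the relative gap of $Z_\eta$ is at least $\gamma/4$ for all sufficiently small $\eta$. We apply this three times. The last two applications bound the derivative of a multiplier, an idea due to Stengle [14].

**THEOREM 3.** *The three lower bounds in (1.3) hold for every $k\ge2$.*

*Proof.* CASE 1: *RLT($k$) over a pentagon.* Take the nodes $-1,-\delta,\delta,1$, where $\delta=1/(2\sqrt{3k})$. Let $X_1,\dots,X_k$ be random signs with probabilities proportional to

$$\exp(\theta|X_1+\dots+X_k|),\qquad\tanh\theta=\delta.$$

Define a linear functional by $\lambda(t^i)=EX_1\cdots X_i$ for $0\le i\le k$. By exchangeability, $\lambda(\prod_if_i)=E\prod_if_i(X_i)$ for any $k$ affine functions $f_i$. In particular, $\lambda(p_0)\ge0$.

Put $\Sigma=X_1+\dots+X_{k-1}$. The conditional mean of $X_k$ given the other signs is $\delta\operatorname{sgn}\Sigma$. Every chord satisfies $\chi_j\le\delta^2$ on $[-\delta,\delta]$, so $\lambda(p_j\chi_j)\le\delta^2\lambda(p_j)$. Applying $\lambda$ to (3.2) gives

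$$\gamma\ge\lambda(t^2)-\delta^2=\frac{\delta E|\Sigma|}{k-1}-\delta^2.$$

For independent uniform signs, Hölder's inequality and $E\Sigma^4\le3(k-1)^2$ give $E|\Sigma|\ge\sqrt{(k-1)/3}$. Our law of $\Sigma$ reweights that law by a nondecreasing function of $|\Sigma|$, which cannot lower $E|\Sigma|$. Hence

$$\gamma\ge\frac{\delta}{\sqrt{3k}}-\delta^2=\frac1{12k}.$$

CASE 2: *SDP($k$) over a pentagon.* Take the nodes $-1,-\delta,\delta,1$, with $\delta=1/(8k^2)$ and $\gamma=\delta^2$. Put $\mu=\delta/(2+2\delta)$. At $t=-\delta$, (3.2) gives $p_3(-\delta)\le\mu$.

At $t=2\delta$, we have $e_1,e_2\ge3\delta^2$ and $e_3=-\delta(1-2\delta)$. Thus

$$3\delta^2(1-p_3(2\delta))-\delta(1-2\delta)p_3(2\delta)\le\delta^2,$$

which says that $p_3(2\delta)\ge4\mu$. By (F2), $\sqrt\mu\le\sqrt3\,\delta k$. This means $1\le6\delta(1+\delta)k^2$, which is false. So (3.2) is impossible with $\gamma=1/(64k^4)$.

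CASE 3: *SDP($k$) over a hexagon.* Take the nodes $-1,-\delta,0,\delta,1$, with $\delta=1/(2k)$ and $\gamma=\delta^2/8$. Every $e_j$ is nonnegative at every node. Evaluating (3.2) at the three inner nodes gives

$$p_3(-\delta)\le\tfrac1{16},\qquad p_2(\delta)\le\tfrac1{16},\qquad p_1(0)+p_4(0)\le\tfrac\delta8.$$

By (F2), both $p_2(0)$ and $p_3(0)$ are at most $(\frac14+\frac1{2\sqrt3})^2<0.3$. This contradicts $\sum_{j\ge1} p_j(0)=1$. So (3.2) is impossible with $\gamma=1/(32k^2)$.

Dividing the three values of $\gamma$ by the area $4$ completes the proof. □

## 4. Fourth-Order Convergence of SDP(k) over Pentagons

We first isolate the part of a quadratic that SDP(2) cannot certify. We then construct a multiplier that certifies this part, provided that the vertices are suitably separated. An enlargement of the pentagon achieves separation $\varepsilon$ at a cost $O(\varepsilon^2)$. Finally, a recursion in $k$ removes the multiplier.

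### NONNEGATIVE QUADRATICS ON A PENTAGON

In this subsection we homogenize, so that a polygon $P$ becomes a cone in $\mathbb R^3$. Its factors, in cyclic order, generate the extreme rays of the dual cone.

Any four consecutive factors of a pentagon generate a cone over a quadrilateral, whose diagonals cross. Numbering these factors from 1 to 4, we obtain a function

$$\nu=\lambda_1\ell_1+\lambda_3\ell_3=\lambda_2\ell_2+\lambda_4\ell_4,\qquad\lambda_1,\dots,\lambda_4>0. \tag{4.1}$$

Call any such $\nu$ a *crossing form*.

The first part of the next proof is the familiar rank argument for small doubly nonnegative matrices. Compare Diananda [7], the discussion of order five in [4], and [1].

**LEMMA 2.** *Let $P$ have at most five sides, and let $q$ be a quadratic that is nonnegative on $P$. Then either $q+\gamma\in S_2(P)$ for all $\gamma>0$, or $P$ is a pentagon and $q=h+\Phi$, where*

*(i) $h\in R_2(P)$;*

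*(ii) $\Phi$ vanishes at the vertices and is positive in the relative interior of each side;*

*(iii) $\nu\Phi\in R_3(P)$ for every crossing form $\nu$.*

*Proof.* If the first alternative fails, some extreme ray $\Lambda$ of the dual of $S_2(P)$ has $\Lambda(q)<0$. Represent $\Lambda$ by a positive semidefinite $3\times3$ matrix $M$ with $\ell_i^tM\ell_j\ge0$ for all $i,j$.

Suppose that $M=YY^t$, where $Y$ has two columns. The planar vectors $Y^t\ell_i$ have pairwise nonnegative inner products, so after a rotation they lie in the nonnegative quadrant. The columns of $Y$ then lie in the cone over $P$, which gives $\Lambda(q)\ge0$. Hence $M$ is positive definite.

By extremality, at least five pairs $i\ne j$ satisfy $\ell_i^tM\ell_j=0$. Each $M\ell_i$ is a nonzero point of the cone over $P$. It lies on at most two sides, and if on two, these are consecutive. So $P$ is a pentagon, and the zero pairs form a five-cycle whose nonedges are the pairs of consecutive sides. That is,

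$$\Lambda(\ell_i\ell_{i+2})=0\quad\text{for all }i\pmod 5. \tag{4.2}$$

Each product $\ell_i\ell_{i+2}$ is nonzero at exactly one vertex, and different products correspond to different vertices. Some nonnegative combination $h$ of them therefore agrees with $q$ at all vertices. Put $\Phi=q-h$, so that $\Lambda(\Phi)<0$.

Choose $z_i\in\mathbb R^3$ with $\ell_{i\pm1}(z_i)=0$ and $\ell_i(z_i)<0<\ell_{i\pm2}(z_i)$. The five products in (4.2) are nonpositive at $z_i$. Thus evaluation at $z_i$, plus suitable nonnegative multiples of the vertex evaluations, satisfies (4.2). These five independent equations determine a functional up to scale, and both functionals are positive semidefinite. It follows that $\Phi(z_i)<0$ for every $i$.

If $V,V'$ are the endpoints of side $i+1$, then $\Phi(\alpha V+\beta V')$ is a constant multiple of $\alpha\beta$. The point $z_i$ has this form with $\alpha\beta<0$. So the constant is positive, which proves (ii).

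The cubics vanishing at the five vertices form a space of dimension five. It contains $m_i=\ell_i\ell_{i+2}\ell_{i+3}$. Since $m_i(z_i)<0$ and $m_i(z_j)=0$ for $j\ne i$, these cubics form a basis, and

$$\nu\Phi=\sum_i\frac{\nu(z_i)\Phi(z_i)}{m_i(z_i)}\,m_i.$$

At least one of the two expressions in (4.1) omits $\ell_i$, so $\nu(z_i)\ge0$. This proves (iii). □

### CONSTRUCTION OF A MULTIPLIER

Let $0<\varepsilon,\kappa\le1$. Call a pentagon $P$ *$(\varepsilon,\kappa)$-regular* if it has a vertex $v$, factors $a,b$ for the two sides at $v$, and a crossing form $\nu$ with the following properties, where $G=a+b$.

1. On $P$ we have $G\le1$, $\nu\le1$ and $G+\nu\ge\kappa$.
2. The values $0=\tau_0<\tau_1<\tau_2<\tau_3=1$ of $b/G$ at the other vertices $V_0,\dots,V_3$ are at least $\varepsilon$ apart.

**LEMMA 3.** *Let $P$ be $(\varepsilon,\kappa)$-regular, and let the quadratic $\Phi$ satisfy (ii) and (iii) of Lemma 2. Then there are a polynomial $W$ and an integer $d\le K\kappa^{-1}\varepsilon^{-1/2}$ such that*

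$$W-\kappa/36,\qquad1-W,\qquad W\Phi\quad\text{all lie in }S_d(P).$$

*Proof.* *Step 1: a quadratic multiplier.* Place the origin at $v$. Put $d_i=b-\tau_iG$ and $\delta=\tau_2-\tau_1$, so that $d_0=b$ and $d_3=-a$. Let $L$ be the linear part of $\Phi$. By (ii), $L>0$ at every nonzero point of the wedge $a,b\ge0$.

For $j=1,2,3$, now let $\ell_j$ denote the factor of the side $V_{j-1}V_j$, scaled so that $\ell_j(v)=1$. Then $\Phi-L\ell_j$ is a homogeneous quadratic that vanishes at $V_{j-1}$ and $V_j$. Using (ii) again,

$$\Phi=L\ell_j-w_jd_{j-1}d_j,\qquad w_j>0. \tag{4.3}$$

Subtract consecutive identities. Since $L$ is not a multiple of $d_1$ or $d_2$, there are constants $\alpha,\beta$ with

$$b/w_2-d_2/w_1=\alpha L,\qquad a/w_2+d_1/w_3=\beta L. \tag{4.4}$$

Write $\bar\tau_i=1-\tau_i$, and let $L_i$ be the value of $L$ at $(a,b)=(\bar\tau_i,\tau_i)$. Evaluating (4.4) gives $\alpha=\tau_2/(w_2L_2)$ and $\beta=\bar\tau_1/(w_2L_1)$.

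Define

$$\pi_1=ad_2^2,\qquad\pi_2=\delta abG,\qquad\pi_3=bd_1^2,\qquad D=\beta bd_1-\alpha ad_2.$$

Because $d_1-d_2=\delta G$, we have $\sum_j\pi_jd_{j-1}d_j=0$, and (4.4) gives $\sum_j\pi_j/w_j=LD$. Multiply (4.3) by $\pi_j/w_j$, sum over $j$, and cancel $L$. This yields

$$D\Phi=\sum_j\pi_j\ell_j/w_j\in S_4(P). \tag{4.5}$$

*Step 2: the roots of $D$.* On the line $(a,b)=(1-\tau,\tau)$,

$$D(\tau)=\beta\tau(\tau-\tau_1)+\alpha(1-\tau)(\tau_2-\tau).$$

This is positive outside $(0,1)$ by inspection, and inside because $LD=\sum\pi_j/w_j$. Its roots are thus a nonreal pair $z,\bar z$. They satisfy

$$|z|^2=\frac{\alpha\tau_2}{\alpha+\beta},\qquad|1-z|^2=\frac{\beta\bar\tau_1}{\alpha+\beta}.$$

With $\mu=\sqrt{L_1/L_2}$, substitution gives

$$(|z|+|1-z|)^2-1=\frac{\tau_2(\bar\tau_1-\mu\bar\tau_2)+\bar\tau_1(\tau_2-\tau_1/\mu)}{\mu\tau_2+\bar\tau_1/\mu}. \tag{4.6}$$

As $L$ is affine and positive on $0\le\tau\le1$, we have $\mu^2\le\bar\tau_1/\bar\tau_2$ and $\mu^{-2}\le\tau_2/\tau_1$. By the arithmetic-geometric mean inequality, both parentheses in the numerator are at least $\delta/2$. Also, both $\mu$ and $1/\mu$ are at most $\sqrt{1+\delta/\varepsilon}$. Since $\delta\ge\varepsilon$, the value of (4.6) is at least

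$$\frac{\delta}{2\sqrt{1+\delta/\varepsilon}}\ge\frac\varepsilon3.$$

Choose the root so that $2z-1=\cos(\theta+i\zeta)$ with $\zeta>0$. Then $\cosh\zeta=|z|+|1-z|$, and hence $\sinh^2\zeta\ge\varepsilon/3$. For $r=\lceil2\sqrt{3/\varepsilon}\,\rceil$, the Chebyshev polynomial $T_r$ satisfies

$$|T_r(2z-1)|\ge\sinh r\zeta\ge r\sinh\zeta\ge2.$$

Consider the real polynomial of degree $2r$ given, for real $\tau$, by

$$\left|1-\frac{T_r(2\tau-1)}{T_r(2z-1)}\right|^2.$$

It lies between $1/4$ and $9/4$ on $[0,1]$. It is divisible by $D$, and the quotient is nonnegative on the real line, hence a sum of squares. Let $H(a,b)$ be its homogenization of degree $2r$. By (F1) and (4.5),

$$H-\tfrac14G^{2r},\qquad\tfrac94G^{2r}-H,\qquad H\Phi\quad\text{all lie in }S_{2r+2}(P). \tag{4.7}$$

*Step 3: removing the zero at $v$.* Put $n=\lceil16r/\kappa\rceil$ and

$$\Psi=\sum_{i\ge2r}\binom niG^i(1-G)^{n-i},\qquad H_1=\tfrac49\,\frac{\Psi}{G^{2r}}\,H.$$

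The polynomial $\Psi/G^{2r}$ belongs to $R_{n-2r}(P)$. By (4.7), the polynomials $H_1-\Psi/9$, $1-H_1$ and $H_1\Phi$ belong to $S_{n+2}(P)$. Next write

$$\nu+\Psi=\Psi\nu+(1-\Psi)(G+\nu-\kappa)+\big[(1-\Psi)(\kappa-G)+\Psi\big].$$

The first two terms belong to $R_{n+1}(P)$. Chebyshev's inequality for the binomial distribution gives $\Psi\ge3/4$ when $\kappa/2\le G\le1$. So the bracket, which is a polynomial in $G$ alone, is at least $\kappa/2$ on $[0,1]$.

By (F1), $\nu+\Psi-\kappa/2\in S_{n+1}(P)$. Together with (iii), this shows that $W=(\nu+H_1)/2$ and $d=n+2$ have the required properties. □

### ENLARGEMENT OF THE PENTAGON

**LEMMA 4.** *There are positive absolute constants $\varepsilon_0,c_0,\kappa,K_0$ with the following property. Let $Z$ be a convex pentagon whose bounding rectangle has area 1, and let $q$ be a valid quadratic. Let $0<\varepsilon\le\varepsilon_0$ and $\gamma=K_0\varepsilon^2$. Then either $q+2\gamma\in S_2(Z)$, or $q+\gamma\ge0$ on a polygon $P\supseteq Z$ that has at most four sides or is a $(c_0\varepsilon,\kappa)$-regular pentagon.*

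*Proof.* Translate so that $q=xy-\omega$.

Suppose first that $\omega<2\gamma$. After scaling, $q+2\gamma$ becomes $xy+1$, which is strictly positive on $Z$. Each of the two convex components of $\{xy\le-1\}$ is separated from $Z$ by its tangent at a nearest point. Let these points be $(-\alpha,1/\alpha)$ and $(\beta,-1/\beta)$, with $\alpha,\beta>0$. The two tangent inequalities are the factors in the identity

$$(\alpha+\beta)^2(xy+1)=(x-\alpha^2y+2\alpha)(\beta^2y-x+2\beta)+(x+\alpha\beta y+\alpha-\beta)^2.$$

Hence $q+2\gamma\in S_2(Z)$.

Now suppose that $\omega\ge2\gamma$. For $0\le\gamma'\le\gamma$, the component of $\{q\ge-\gamma'\}$ containing $Z$ is convex. So the inequality $q\ge-\gamma'$ persists on the convex hull whenever we add a point joined to the current polygon by a segment on which it holds. We stop if at any stage fewer than five vertices remain.

*Step 1: lengthening the sides.* Use the norm with unit ball $Z-Z$. The quadratic part of $q$ has absolute value at most $1$ on this ball.

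Suppose that a side $VV'$ is shorter than $\varepsilon$, and that $q(V)\ge q(V')$. Move $V$ away from $V'$ along their line, by a distance between $\varepsilon$ and $10\varepsilon$. Choose the distance so that the new point is at least $\varepsilon$ from every other vertex. This is possible because each of the three remaining vertices excludes an interval of length at most $2\varepsilon$.

Along the move, $q\ge q(V)-110\varepsilon^2$, and the convex hull grows. A moved vertex is never again an endpoint of a short side. After at most five moves we obtain a pentagon $P\supseteq Z$ whose sides have length at least $\varepsilon$, and on which $q\ge-110\varepsilon^2$.

*Step 2: normalization.* Let $ABC$ be a triangle of largest area spanned by vertices of $P$. Use the Euclidean metric in which it is equilateral with unit sides. By maximality, each other vertex lies in the reflection of $ABC$ across one of its sides.

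Since $Z-Z\subseteq P-P\subseteq(1+20\varepsilon)(Z-Z)$, the new norm is equivalent to the old one up to absolute constants. Thus all sides have length at least $c_1\varepsilon$ for an absolute $c_1>0$. The quadratic part of $q$ is bounded by $K$ on unit vectors, and $P$ has diameter at most $2$.

We need one observation. A side of $P$ on or beyond $AB$ has its outer normal within $60^\circ$ of that of $AB$. Its line is therefore at distance at least $\sqrt3/4$ from $C$, and it subtends an angle of at least $c\varepsilon$ at $C$. The same holds with $A,B,C$ permuted. Below, $\ell_{VV'}$ denotes the factor of the side $VV'$, scaled to measure distance.

We now find a vertex $v$ and a crossing form $\nu$ such that

- the angle of $P$ at $v$ is between $60^\circ$ and $120^\circ$;
- each of the three sides not containing $v$ subtends an angle of at least $c\varepsilon$ at $v$;
- $\max_P\nu\le K\nu(v)$.

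CASE 1: *the other two vertices lie beyond the same side.* Let the cyclic order be $C,A,U,U',B$, and take $v=C$. The angle conditions follow from the observation. Take

$$\nu=\lambda_1\ell_{U'B}+\lambda_3\ell_{CA}=\lambda_2\ell_{BC}+\lambda_4\ell_{AU}.$$

Evaluation at $C$ gives $\lambda_1,\lambda_4\le K\nu(C)$. Evaluation at $B$ gives $\lambda_3\le K\lambda_4$. Hence $\max_P\nu\le K\nu(C)$.

CASE 2: *they lie beyond different sides.* Let the cyclic order be $A,U,C,U',B$, and place the origin at $C$. Then

$$U=\alpha A-\beta B,\qquad U'=\alpha'B-\beta'A,$$

with $0\le\beta\le\alpha\le1$ and $0\le\beta'\le\alpha'\le1$. Put $\varepsilon'=c_1\varepsilon/4$. The bound on side lengths gives $\alpha,\alpha'\ge2\varepsilon'$.

Suppose that both $\beta\le\varepsilon'(1-\alpha)$ and $\beta'\le\varepsilon'(1-\alpha')$. The points $\varepsilon'(2A-B)$ and $\varepsilon'(2B-A)$ have their midpoint in $P$. By symmetry, assume that $q$ is at least as large at the first point, $U''$, as at the second. Then $q\ge-K\varepsilon^2$ on the segment from the midpoint to $U''$.

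The inequalities $\beta\le\alpha/2$ and $\beta\le\varepsilon'(1-\alpha)$ put $U$ in the triangle $AU''C$. We may therefore enlarge $P$ by replacing $U$ with $U''$, which still lies in the reflected triangle.

After this replacement if it is needed, and up to symmetry, we have $\beta>\varepsilon'(1-\alpha)$. Take $v=A$, where the angle of $P$ is between $60^\circ$ and $120^\circ$. The last inequality shows that $UC$ subtends an angle of at least $c\varepsilon$ at $A$. The observation gives the same for $CU'$ and $U'B$. Take

$$\nu=\lambda_1\ell_{UC}+\lambda_3\ell_{U'B}=\lambda_2\ell_{CU'}+\lambda_4\ell_{BA}.$$

Evaluation at $A$ gives $\lambda_2,\lambda_3\le K\nu(A)$. Evaluation at $C$ gives $\lambda_4\le K\lambda_3$. Hence $\max_P\nu\le K\nu(A)$.

*Step 3: regularity.* In either case, let $a,b$ be one quarter of the distances to the lines of the two sides at $v$, and scale $\nu$ so that $\max_P\nu=1$. Then $G\le1$ on $P$, and the angle conditions separate the $\tau_i$ by at least $c_0\varepsilon$.

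The gradient of $\nu$ is bounded, because $0\le\nu\le1$ on $ABC$. So $\nu\ge c$ within a fixed distance of $v$. On $P$, $G$ is at least $c$ times the distance from $v$. Hence $G+\nu\ge\kappa$ on $P$ for an absolute $\kappa>0$.

Finally, choose $K_0$ to exceed the constants in the losses of Steps 1 and 2, which do not depend on $K_0$. □

### REMOVAL OF THE MULTIPLIER

**THEOREM 4.** *There is an absolute constant $K$ such that $\sigma_k(Z)\le K/k^4$ for all $k\ge2$ and all convex polygons $Z$ with at most five sides.*

*Proof.* By Lemma 2, we may assume that $Z$ is a pentagon. Scale its bounding rectangle to have area 1. With $\kappa$ from Lemma 4, fix an integer $N$ such that $(1-\kappa/36)^N\le1/32$.

Let $k$ exceed a sufficiently large absolute constant. Put $\varepsilon=K_1/k^2$, where the absolute constant $K_1$ is so large that the degree $d$ in Lemma 3, for $(c_0\varepsilon,\kappa)$-regular pentagons, satisfies $Nd\le k$. Put $\gamma=K_0\varepsilon^2$.

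Let $q$ be valid. Apply Lemma 4, and then Lemmas 2 and 3 to $q+\gamma$ on $P$. Either $q+2\gamma\in S_2(Z)$, or there is a polynomial $W$ with

$$W-\kappa/36\in S_d(Z),\qquad1-W\in S_d(Z),\qquad W(q+\gamma)\in S_{d+2}(Z).$$

In the latter case put $F=(1-W)^N\in S_k(Z)$. Factoring the difference of $N$th powers gives $1/32-F\in S_k(Z)$. The identity $1-F=W\sum_{i<N}(1-W)^i$ gives $(1-F)(q+\gamma)\in S_{2k}(Z)$.

For any $\gamma'>\sigma_k(Z)$, we have $q+\gamma'\in S_k(Z)$ by (2.1). Therefore

$$q+\gamma+\frac{\gamma'}{32}=(1-F)(q+\gamma)+F(q+\gamma')+\gamma F+\gamma'\Big(\frac1{32}-F\Big)\in S_{2k}(Z).$$

Combining the two cases, we obtain

$$\sigma_{2k}(Z)\le\frac K{k^4}+\frac{\sigma_k(Z)}{32}.$$

Thus $a_j=2^{4j}\sigma_{2^j}(Z)$ satisfies $a_{j+1}\le16K+a_j/2$ for all $j$ beyond an absolute constant. Since $\sigma_k(Z)\le1/4$ for every $k\ge2$, the $a_j$ are bounded independently of $Z$. Monotonicity of $\sigma_k(Z)$ in $k$ completes the proof. □

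Theorems 2, 3 and 4 together prove Theorem 1.

## 5. Summary and Extensions

The exactness theorems of [13] do not extend from quadrilaterals to all D-pentagons at any fixed order, even when semidefinite constraints are added. For RLT($k$), the fifth side already produces the worst order of error that any polygon can have. For SDP($k$), the worst error is of order $k^{-4}$ with five sides and of order $k^{-2}$ with six or more.

The polygons and linear objective terms in Section 3 vary with $k$. Our lower bounds therefore concern the worst case at each order, and say nothing about the asymptotic rate on a single fixed instance. We have not optimized the constants. It would be of interest to know whether $k\rho_k(m)$ converges for each $m$, and how its limit depends on $m$.
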